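\documentclass[11pt]{article}

\usepackage[margin=1.15in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath, amssymb, amsthm, mathtools}
\usepackage[round,authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Condition}[section]
\newenvironment{customcon}[1]
{\renewcommand\thecondition{#1}\condition}
{\endcondition}

\newcommand{\M}{\mathcal{M}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator*{\argmin}{\arg\min}
\DeclareMathOperator{\diam}{diam}

\begin{document}

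\begin{center}
{\Large\bfseries On the necessity of local entropy conditions\\ in Fr\'echet regression \par}
\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\vspace{1em}

\begin{abstract}
Euclidean convergence rates for Fr\'echet regression are usually derived from a bound on the entropy integral of small balls. This bound fails in the Wasserstein space, although the rates remain true there. We determine the sense in which it is necessary. A compact metric space without isolated points satisfies the bound uniformly if and only if the Euclidean rate is attainable under every bi-Lipschitz equivalent metric. In the univariate Wasserstein space, an arbitrarily small distortion that preserves all short distances changes the minimax rate $n^{-1/2}$ to $n^{-1/3}$, and $n^{-2/5}$ to $n^{-2/7}$. More generally, we find the best rate that the local geometry can guarantee, at every point of every compact connected metric space and for every convex symmetric smoothness class. It is the fixed point of a majorizing-measure integral, in which the modulus of continuity of the scalar regression problem replaces the square root. This rate is attained by an estimator that smooths differently at each scale of the response space. In sufficiently large spaces, every estimator that minimizes a predictor-weighted sum of squared distances is polynomially slower.
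\end{abstract}

\section{Introduction}

Probability distributions, covariance matrices, networks and shapes are now routinely treated as single observations \citep{MarronAlonso2014,dubey2024}. Often the only structure such data have in common is a distance. Much of their statistical theory is therefore formulated for a general metric space.

Let $(\M,d)$ be a compact metric space. Given a response $Y$ in $\M$ and a predictor $X$, Fr\'echet regression estimates
\[
 m_\oplus:=\argmin_{y\in\M}\E(d^2(Y,y)\mid X=x_0)
\]
at a chosen value $x_0$. The global and local estimators of \citet{PetersenMuller2019} minimize a weighted sum of squared distances to the responses. Their framework underlies many later developments, such as \citet{ChenMuller2022}, \citet{BhattacharjeeMuller2023} and \citet{TuckerWu2025}.

We write $B(m,r)$ for an open ball of $\M$, and $N(r,S,d)$ for the covering number of $S\subset\M$ by open $r$-balls with centers in $S$. The Euclidean rates in this literature rest on versions of the following assumption.

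\begin{customcon}{A}\label{con:A}
At the point $m=m_\oplus$,
\[
 \int_0^1\sqrt{1+\log N(\delta\epsilon,B(m,\delta),d)}\dd\epsilon=O(1)\quad\text{as}\quad\delta\to0.
\]
\end{customcon}

\citet{ImJeonPark2027} showed that Condition~\ref{con:A} fails in the quadratic Wasserstein space on an interval, and also in its subsets defined by two-sided Lipschitz bounds. \citet{ImJeon2026} found that the integral has exact order $\delta^{-1/2}$ at absolutely continuous distributions. When the integral diverges, empirical-process arguments give slower upper bounds \citep{Schotz2019,Ahidar2020,ImJeonPark2025}. On the other hand, Euclidean rates have been obtained without any entropy condition from projection arguments \citep{PetersenMuller2026} and from curvature bounds or quadruple inequalities \citep{Schotz2026,ImKurisu2026}. The minimax lower bounds of \citet{ImKurisu2026} come from an embedded line and are of Euclidean order. These results leave open whether Condition~\ref{con:A} reflects a real statistical obstacle, and whether the slower rates can be improved in a general metric space.

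In this paper, we answer both questions. Write the rate of the corresponding scalar problem as $n^{-1/q}$. Thus $q=2$ for means and linear models, and $q=2+p/s$ for smoothness $s$ and $p$ predictors. Under the usual quadratic growth of the Fr\'echet objective, we prove the following.
\begin{enumerate}
\item[(i)] The best rate that can be guaranteed from the geometry near the target is the fixed point of an explicit chaining integral (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The bounds are nonasymptotic and lose no logarithmic factor. They give a necessary and sufficient replacement for Condition~\ref{con:A} at a point (Proposition~\ref{prop:B}).
\item[(ii)] For entropy of order $\epsilon^{-\gamma}$, this rate is $n^{-1/(q+\gamma)}$ if $\gamma<q$ and $n^{-1/(2\gamma)}$ if $\gamma>q$. In nonparametric regression with $\gamma>2$, no weighted Fr\'echet mean attains it (Proposition~\ref{prop:poly}).
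\item[(iii)] Condition~\ref{con:A} holds uniformly in $m$ if and only if the rate $n^{-1/q}$ is attainable under every equivalent metric on the same set (Theorem~\ref{thm:equiv}).
\item[(iv)] Arbitrarily close to the Wasserstein metric, and equal to it at short distances, there is a metric whose minimax rate is $n^{-1/(q+1)}$ (Theorem~\ref{thm:wass}). Hence no argument based only on covering numbers, or only on the geometry of small balls, can give the Euclidean rate in the Wasserstein space.
\end{enumerate}

Several of our tools come from elsewhere. The modulus of continuity and its linear estimators are due to \citet{DonohoLiu1991} and \citet{Donoho1994}, and the median of means to \citet{NemirovskyYudin1983}. \citet{BartlMendelson2025} estimate the links of a chain separately in uniform mean estimation, and \citet{Schotz2019,Schotz2022} uses generic chaining in upper bounds for Fr\'echet means. The passage from majorizing measures to trees adapts \citet{Talagrand1987,Talagrand1992}. Our lower bounds also use the extension of \citet{Katetov1988}, a second-moment calculation for hidden paths as in \citet{AriasCastro2008}, and randomly activated bumps on a packing set, in the spirit of \citet{Feldman2016}.

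Section~\ref{sec:setting} introduces the model and the chaining integral, and Section~\ref{sec:upper} constructs the estimator. Section~\ref{sec:first} proves the matching lower bound by adding distant points to the space. Section~\ref{sec:second} keeps the set and changes the metric. Section~\ref{sec:discussion} describes the scope of the results.

\section{Local chaining integral}\label{sec:setting}

We allow $Y$ to take values in a compact metric space $(\Y,d)$ of diameter at most $2$ that contains $\M$ as a closed subset. The usual case is $\Y=\M$. Balls are always taken in $\M$, and a set is \emph{$r$-separated} if its distinct points are at distance at least $r$. The letters $c$ and $C$ denote positive constants that may change from line to line.

Fix a law $P_X$ on a measurable space $\mathcal X$ and a point $x_0\in\mathcal X$. Let $\F$ be a convex set of measurable functions $\mathcal X\to[-1,1]$ with $\F=-\F$ and $1\in\F$. A model $P$ specifies the conditional law of $Y$ given $X=x$ for every $x$, and we observe $n$ independent copies $(X_i,Y_i)$ of $(X,Y)$. Put
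\[
 M(y,x):=\E(d^2(Y,y)\mid X=x),\qquad M(y):=M(y,x_0).
\]
For $\kappa>0$, let $\PP_\kappa(\M,\Y)$ be the set of models satisfying the next two conditions.

\begin{customcon}{G}\label{con:G}
There is $m_\oplus\in\M$ such that $M(y)-M(m_\oplus)\ge\kappa d^2(y,m_\oplus)$ for all $y\in\Y$.
\end{customcon}

\begin{customcon}{S}\label{con:S}
For all $y,z\in\M$, the function $M(y,\cdot)-M(z,\cdot)$ belongs to $4d(y,z)\F$.
\end{customcon}

Condition~\ref{con:S} says that the regression function of
\begin{equation}\label{eq:V}
 V_{y,z}:=\frac{d^2(Y,y)-d^2(Y,z)}{4d(y,z)}\in[-1,1]
\end{equation}
lies in $\F$ for $y\ne z$. For a large enough H\"older ball $\F$, it follows from the customary smoothness of the conditional density. The \emph{minimax error} $R_n(\PP)$ of a class $\PP$ is the infimum of the $r$ for which some estimator satisfies $P(d(\hat m,m_\oplus)>r)\le1/4$ for all $P\in\PP$.

Define the modulus of continuity
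\[
 \rho(v):=\sup\{f(x_0):f\in\F,\ \E f^2(X)\le v\},\quad 0<v\le\infty,
\]
and set $\rho(0):=0$ and $\phi(u):=\rho(u/n)$. The function $\rho$ is nondecreasing. Considering constants and multiples of a given $f$, we get
\[
 \min\{1,\sqrt v\}\le\rho(v)\le1,\qquad \rho(\lambda v)\le\sqrt\lambda\,\rho(v)\quad(\lambda\ge1).
\]
Hence $\rho$ and $\phi$ are subadditive, and continuous on $(0,\infty)$. In the standard examples,
\begin{equation}\label{eq:q}
 \rho(v)\asymp\min\{1,v^{1/q}\}\quad\text{for some }q\ge2.
\end{equation}
If $\mathcal X$ is a single point, then $m_\oplus$ is the Fr\'echet mean, Condition~\ref{con:S} is automatic and $q=2$. Affine functions with a nondegenerate design also give $q=2$. By the \emph{H\"older case} we mean that $P_X$ has a density bounded away from zero and infinity on $[0,1]^p$, and that $\F$ is the set of $[-1,1]$-valued functions in a H\"older ball of order $s>0$ containing $1$. Then $|f(x_0)|\le C(h^s+h^{-p/2}\|f\|_2)$ for $h\le1$ by Taylor's theorem, and bump functions show that this is sharp. Thus $q=2+p/s$.

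Our replacement for the entropy integral is
\[
 H_n(m,\delta):=\inf_\mu\ \sup_{y\in B(m,\delta)}\ \int_0^1\phi\Big(1+\log\frac1{\mu(B(y,\delta\epsilon))}\Big)\dd\epsilon,
\]
where $\mu$ ranges over the probability measures on $\M$. For $a>0$, its fixed point is
\[
 \delta_n(m,a):=\sup\{\delta>0:H_n(m,\delta)\ge a\delta\}.
\]
Since $\phi(1)\le H_n\le1$, we have $\phi(1)/a\le\delta_n(m,a)\le1/a$.

\begin{lemma}\label{lem:basic}
The following hold.
\begin{enumerate}
\item[(a)] If $B(m,\delta)\subset B(m',\delta')$ and $\delta\le\delta'$, then $\delta H_n(m,\delta)\le\delta'H_n(m',\delta')$.
\item[(b)] If $\epsilon\le1$ and $B(m,\delta)$ contains a $2\delta\epsilon$-separated set of $N$ points, then $H_n(m,\delta)\ge\epsilon\phi(1+\log N)$.
\item[(c)] $H_n(m,\delta)\le4\int_0^1\phi(1+\log N(\delta\epsilon,B(m,\delta),d))\dd\epsilon$.
\item[(d)] For $\eta>0$ and $\lambda=1+1/\eta$, we have $\delta_n(m',a)\le\max\{\eta d(m,m'),\delta_n(m,a/\lambda^2)\}$.
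\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by a change of variables. For (b), one of $N$ disjoint balls of radius $\delta\epsilon$ has measure at most $1/N$. For (c), let $\mu_j$ be uniform on the $N_j$ centers of a minimal $2^{-j}\delta$-cover, and take $\mu=\sum_{j\ge1}2^{-j}\mu_j$. Then $H_n\le\sum_j2^{-j}\{\phi(1+\log N_j)+j\phi(1)\}$, and each of the two sums is at most twice the integral. For (d), suppose that $r\ge\eta d(m,m')$ and $H_n(m',r)\ge ar$. Then $B(m',r)\subset B(m,\lambda r)$, and (a) gives $H_n(m,\lambda r)\ge(a/\lambda^2)\lambda r$.
\end{proof}

\section{Upper bound}\label{sec:upper}

A single estimator attains the fixed point at whichever target is the true one.

\begin{theorem}\label{thm:upper}
There is a universal constant $C_1$ such that, for all $n\ge1$, $\kappa>0$ and $t\ge1$, some estimator $\hat m$ satisfies
\[
 P\Big(d(\hat m,m_\oplus)>\delta_n\Big(m_\oplus,\frac{\kappa}{C_1t}\Big)\Big)\le e^{-t}\quad\text{for all }P\in\PP_\kappa(\M,\Y).
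\]
\end{theorem}

\begin{proof}
\emph{Step 1: one increment.} We construct, for $y,z\in\M$ and $u\ge1$, a statistic $\hat D(y,z;u)$ such that
\begin{equation}\label{eq:increment}
 P\big(|\hat D(y,z;u)-M(y)+M(z)|>40\,d(y,z)\phi(u)\big)\le e^{-u}.
\end{equation}
Assume $y\ne z$, put $v=u/n$, and let $\|\cdot\|_\F$ be the gauge of $\F$ on its linear span. By the definition of $\rho$,
\[
 |f(x_0)|\le\rho(v)\big(\|f\|_\F+v^{-1/2}\|f\|_{L^2(P_X)}\big).
\]
By the Hahn--Banach theorem, the functional $(f,f)\mapsto f(x_0)$ extends to the pairs $(f,g)$ in $\operatorname{span}(\F)\times L^2(P_X)$ with the bound $\rho(v)(\|f\|_\F+v^{-1/2}\|g\|_{L^2(P_X)})$. Its restriction to the second factor is represented by some $\omega\in L^2(P_X)$, and
\begin{equation}\label{eq:weight}
 \E\omega^2(X)\le\rho^2(v)/v,\qquad \sup_{f\in\F}|f(x_0)-\E\omega(X)f(X)|\le\rho(v).
\end{equation}

Let $b=\lceil8u\rceil$. If $b>n$, then $\rho(v)\ge1/3$ and $\hat D=0$ satisfies \eqref{eq:increment}. Otherwise, form $b$ disjoint blocks of $\lfloor n/b\rfloor\ge1/(18v)$ observations, and average $\omega(X)V_{y,z}$ over each block. By Chebyshev's inequality, an average differs from its mean by more than $9\rho(v)$ with probability less than $1/4$. By Hoeffding's inequality, their median does so with probability at most $e^{-b/8}$. Condition~\ref{con:S} and \eqref{eq:weight} show that $4d(y,z)$ times this median satisfies \eqref{eq:increment}.

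\emph{Step 2: one ball.} We construct, for $z\in\M$, $r>0$ and $u\ge1$, a statistic $\hat y\in B(z,r)$ such that, with probability at least $1-e^{-u}$,
\begin{equation}\label{eq:ball}
 M(\hat y)\le\inf_{B(z,r)}M+C_0r\{H_n(z,r)+\phi(u)\},
\end{equation}
where $C_0$ is universal. Let $T\subset B(z,r)$ be a finite $r\phi(1)$-net. Since $M$ is $4$-Lipschitz, restricting the infimum to $T$ costs at most $4r\phi(1)$. Averaging a nearly optimal measure with the uniform measure on $T$, we get a measure $\mu$ that charges every point of $T$ and attains $H_n(z,r)$ up to a factor $4$.

Put $r_j=2^{-j}r$ and $\mu_j(y)=\mu(B(y,r_j))$. Go through $T$ in decreasing order of $\mu_j$, and keep a point if it is at distance at least $2r_j$ from those already kept. This gives a set $T_j$ and a map $\pi_j:T\to T_j$ with
\[
 d(y,\pi_jy)<2r_j,\qquad\mu_j(\pi_jy)\ge\mu_j(y),\qquad\sum_{y\in T_j}\mu_j(y)\le1.
\]
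The map $\pi_0$ is constant, and $\pi_J$ is the identity for some $J$. Define
\[
 \hat M(y):=\sum_{j=1}^J\hat D\Big(\pi_jy,\pi_{j-1}y;\ u+j+\log\frac1{\mu_j(\pi_jy)\mu_{j-1}(\pi_{j-1}y)}\Big).
\]
Summed over $j$ and over the pairs in $T_j\times T_{j-1}$, the failure probabilities in \eqref{eq:increment} total at most $e^{-u}$. Outside these failures, for every $y\in T$,
\begin{align*}
 |\hat M(y)-M(y)+M(\pi_0y)|
 &\le240\sum_{j=1}^Jr_j\Big\{\phi(u)+j\phi(1)+2\phi\Big(\log\frac1{\mu_j(y)}\Big)\Big\}\\
 &\le240\,r\{3\phi(u)+16H_n(z,r)\}.
\end{align*}
Hence a minimizer of $\hat M$ over $T$ satisfies \eqref{eq:ball}.

\emph{Step 3: localization.} Let $C_1=16\cdot88\,C_0$ and $a=\kappa/(C_1t)$. Now put $r_k=2^{2-k}$, and let $S_k$ be a maximal $r_k/2$-separated subset of $\M$. Let $K$ be the first $k\ge0$ with $4ar_k\le\phi(1)$. Start from any $z_0\in S_0$. For $k<K$, apply Step 2 to $B(z_k,r_k)$ with $u=u_k(z_k)$, where
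\[
 u_k(z):=t+K-k+\log|S_k\cap B(z,2r_k)|.
\]
Let $z_{k+1}$ be a point of $S_{k+1}$ nearest to the resulting $\hat y$. The estimator is $\hat m:=z_K$.

Let $k^*\le K$ be the first $k\ge0$ with $4r_k\le\delta_n(m_\oplus,a)$. If $z\in B(m_\oplus,r_k)$, then $B(z,2r_k)\supset B(m_\oplus,r_k)$. Therefore
\[
 \sum_{k<k^*}\ \sum_{z\in S_k\cap B(m_\oplus,r_k)}e^{-u_k(z)}\le\sum_{k<K}e^{-t-(K-k)}\le e^{-t}.
\]
We work on the event that \eqref{eq:ball} holds for all these pairs $(k,z)$. For such a pair, $H_n(m_\oplus,4r_k)<4ar_k$ and $\phi(1)<8a2^{k-K}r_k$. Together with Lemma~\ref{lem:basic}(a) and (b), this gives
\[
 H_n(z,r_k)\le16ar_k,\quad\phi(\log|S_k\cap B(z,2r_k)|)\le64ar_k,\quad\phi(t+K-k)\le8tar_k.
\]
If $k<k^*$ and $d(z_k,m_\oplus)<r_k$, then Condition~\ref{con:G} yields
\[
 \kappa d^2(\hat y,m_\oplus)\le88\,C_0tar_k^2=\kappa r_k^2/16.
\]
Since $d(\hat y,z_{k+1})<r_k/4$, it follows that $d(z_{k+1},m_\oplus)<r_{k+1}$. By induction, $d(z_{k^*},m_\oplus)<r_{k^*}$. Finally, $d(z_k,z_{k+1})\le5r_k/4$ for every $k$, so that $d(\hat m,m_\oplus)\le4r_{k^*}\le\delta_n(m_\oplus,a)$.
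\end{proof}

In the H\"older case, the block averages in Step 1 can be replaced by local polynomial estimators, so that $P_X$ need not be known. A link estimated at level $u$ then uses a bandwidth of order $(u/n)^{1/(2s+p)}$. Finer scales of the response space are thus smoothed more heavily in the predictor.

\section{First lower bound}\label{sec:first}

In this section, $\M$ is connected and $0<\diam(\M)\le1$. Let $\mathcal K$ be the set of $1$-Lipschitz functions $g:\M\to[1,5/4]$. Extend $d$ to $\M^+:=\M\sqcup(\mathcal K\times\{-1,1\})$ by
\[
 d((g,\sigma),y)=g(y),\quad d((g,\sigma),(g',\sigma))=\|g-g'\|_\infty,\quad d((g,1),(g',-1))=2.
\]
The triangle inequality follows from $g\ge1$ and the Lipschitz property, and $\M^+$ is compact by the Arzel\`a--Ascoli theorem. The new points are at distance at least $1$ from $\M$. Hence no condition on small balls around the target distinguishes $\M^+$ from $\M$.

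We first extract a tree from the chaining integral. In a rooted tree, put $u_w=1$ if $w$ is the root, and otherwise let $u_w$ be the logarithm of the number of children of the parent of $w$. A \emph{branch} is a path from the root to a leaf.

\begin{lemma}\label{lem:tree}
For $m\in\M$ and $\delta>0$, there is a finite rooted tree whose nodes $w$ carry points $y_w\in B(m,\delta)$ and radii $0<a_w\le4\delta$, with the following properties. The children $w'$ of $w$ have $a_{w'}=a_w/64$, and their balls $B(y_{w'},2a_{w'})$ are disjoint subsets of $B(y_w,a_w)$. Along every branch,
\[
 \sum_wa_w\phi(u_w)\ge\delta H_n(m,\delta)/192.
\]
\end{lemma}

\begin{proof}
Let $T\subset B(m,\delta)$ be a finite $\delta\phi(1)/2$-net. Put $s_j=2\delta4^{-j}$, and choose $J\ge3$ such that $T$ is $s_J$-separated. For $y\in T$, set $V_j(y)=0$ if $j\ge J$, and otherwise
\begin{equation}\label{eq:recursion}
 V_j(y):=\max_S\Big\{s_j\phi(\log|S|)+\min_{z\in S}V_{j+3}(z)\Big\}.
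\end{equation}
Here $S$ ranges over the nonempty $s_j/8$-separated subsets of $T\cap B(y,s_j)$. Let $V^*$ be the maximum of $V_j(y)$ over $y\in T$ and $j\in\{0,1,2\}$.

We define nested partitions of $T$ whose cells at level $j$ have diameter less than $s_j$, starting with $T$ itself. Given a cell $A$ at level $j<J$, choose $z_1\in A$ maximizing $V_{j+3}$, and remove $A_1=A\cap B(z_1,s_j/8)$. Repeat on the remainder to obtain $z_2,A_2$, and so on. For $y\in A_i$, put $i_j(y)=i$. Taking $S=\{z_1,\ldots,z_i\}$ in \eqref{eq:recursion} gives $V_j(y)\ge s_j\phi(\log i_j(y))+V_{j+3}(y)$. With $i_j(y)=1$ for $j\ge J$, summation yields
\[
 \sum_{j\ge0}s_j\phi(\log i_j(y))\le3V^*.
\]

The cells at level $J$ are singletons. Define a probability measure $\mu$ on $T$ by dividing the mass of each cell $A$ among the $A_i$ in proportion to $i^{-2}$. For $y\in T$ and $\epsilon\ge s_{j+1}$, we have $\mu(B(y,\epsilon))\ge\prod_{l\le j}(2i_l^2(y))^{-1}$. By subadditivity,
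\begin{align*}
 \int_0^{2\delta}\phi\Big(1+\log\frac1{\mu(B(y,\epsilon))}\Big)\dd\epsilon
 &\le2\sum_{j\ge0}(s_j-s_{j+1})\sum_{l\le j}\{\phi(1)+\phi(\log i_l(y))\}\\
 &\le\tfrac{16}3\delta\phi(1)+6V^*.
\end{align*}
Since $\phi\le1$, passing from $T$ to an arbitrary point of $B(m,\delta)$ adds at most $\delta\phi(1)/2$. Hence $\delta H_n(m,\delta)\le6\delta\phi(1)+6V^*$.

The nodes of the tree are pairs $w=(j,y)$, with $y_w=y$ and $a_w=2s_j$. The root is a pair attaining $V^*$. For $j<J$, the children of $(j,y)$ are the pairs $(j+3,z)$ with $z$ in a maximizing set of \eqref{eq:recursion}. Their balls have radius $s_j/16$, so they are disjoint and contained in $B(y,2s_j)$. The root has radius at least $\delta/4$. By \eqref{eq:recursion}, the sum along every branch is therefore at least $\delta\phi(1)/4+V^*/32$.
\end{proof}

\begin{theorem}\label{thm:lower}
There is a universal constant $C_2$ with the following property. Let $m\in\M$, $0<\kappa\le1/40$ and $0<\delta\le\diam(\M)/20$, and suppose that $H_n(m,\delta)\ge C_2\kappa\delta$. Then, for every estimator $\hat m$, there is $P\in\PP_\kappa(\M,\M^+)$ such that
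\[
 d(m_\oplus,m)\le10\delta\quad\text{and}\quad P(d(\hat m,m_\oplus)>4\delta)\ge1/3.
\]
\end{theorem}

\begin{proof}
Put $A=3600\kappa$, $\theta=10A\delta$ and $C_2=192\cdot432\cdot3600$. Since $H_n\le1$, we have $\theta\le1$. We hide the minimum of $M$ at the end of a random branch of the tree in Lemma~\ref{lem:tree}.

\emph{Step 1: pruning.} For a node $w$, let $E_w$ be the minimum, over the branches through $w$, of the sum of $a_v\phi(u_v)$ over the nodes $v$ strictly below $w$. Stop each branch at its first node with $E_w<2Aa_w^2$. Such a node exists because $E_w=0$ at a leaf. The numbers $u_w$ of the remaining nodes do not change, and from now on we use the pruned tree.

Fix a branch $w_0,\ldots,w_l$, and write $y_i$, $a_i$ and $\phi_i$ for $y_{w_i}$, $a_{w_i}$ and $\phi(u_{w_i})$. For $i<l$, we have $2Aa_i^2\le E_{w_i}\le\sum_{k>i}a_k\phi_k+2Aa_l^2$. Similarly, Lemma~\ref{lem:tree} gives $432A\delta^2\le\sum_ka_k\phi_k+2Aa_l^2$. Therefore
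\begin{equation}\label{eq:tails}
 \sum_{k=i+1}^la_k\phi_k\ge Aa_i^2\quad(i<l),\qquad\sum_{k=0}^la_k\phi_k\ge400A\delta^2=40\theta\delta.
\end{equation}
In particular, $\phi_l\ge Aa_l$, by the first bound if $l\ge1$ and by the second if $l=0$.

\emph{Step 2: bump functions.} Define
\[
 \psi_w(y):=\begin{cases}(a_w-d(y,y_w))_+,&\text{if $w$ is a leaf},\\ \min\{a_w,(2a_w-d(y,y_w))_+\},&\text{otherwise}.\end{cases}
\]
The nodes with $\psi_w(y)>0$ form a path from the root, and $\psi_w(y)=a_w$ at all of them except possibly the last. Hence $\sum_w\psi_w\le5\delta$. We claim that
\begin{equation}\label{eq:lip}
 \sum_w|\psi_w(y)-\psi_w(y')|\le6d(y,y').
\end{equation}
Let $v$ be the first node on the path of $y$ with $\psi_v(y)>\psi_v(y')$, if there is one. It contributes at most $d(y,y')$. If the path continues to $v'$, then $y'\notin B(y_v,a_v)$, so that $\psi_{v'}(y')=0$ and $\psi_{v'}(y)\le d(y,y')$. If it continues further, then $a_{v'}=\psi_{v'}(y)\le d(y,y')$, and the later nodes contribute at most $a_{v'}/63$. Thus the positive differences sum to at most $3d(y,y')$, and \eqref{eq:lip} follows by symmetry.

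For the fixed branch, put $\Delta(y):=\sum_i\phi_i(a_i-\psi_{w_i}(y))$. All terms are nonnegative, and $\Delta(y_l)=0$. We claim that
\begin{equation}\label{eq:Delta}
 \Delta(y)\ge Ad^2(y,y_l)/9\quad\text{on }B(m,9\delta),\qquad\Delta(y)\ge40\theta\delta\quad\text{off }B(m,9\delta).
\end{equation}
The ball $B(y_0,2a_0)$ is contained in $B(m,9\delta)$. Outside it, both claims follow from the second bound in \eqref{eq:tails}. For $y$ inside it, take the largest $i$ with $y\in B(y_i,2a_i)$. If $i<l$, then $d(y,y_l)\le3a_i$ and $\Delta(y)\ge Aa_i^2$ by \eqref{eq:tails}. If $i=l$, then $\Delta(y)\ge Aa_l\min\{a_l,d(y,y_l)\}\ge Ad^2(y,y_l)/4$. This proves \eqref{eq:Delta}.

\emph{Step 3: the models.} For every $z\in\M$ with $d(z,m)\le10\delta$,
\begin{equation}\label{eq:base}
 b_z(y):=(d(y,m)-11\delta)_++\theta\min\{\delta,d(y,z)\}\ge20\kappa d^2(y,z),\quad y\in\M.
\end{equation}
Indeed, if $d(y,z)\le42\delta$, the second term is at least $\theta d(y,z)/42$. Otherwise, the first term is at least $d(y,z)/2$. By connectedness, we can fix $z$ with $d(z,m)=10\delta$. For signs $\xi=(\xi_w)$, define
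\[
 g_\xi:=\Big\{\frac54+\frac1{20}\Big(b_z+\sum_w\xi_w\psi_w\Big)\Big\}^{1/2},
\]
which belongs to $\mathcal K$ by Step 2. The response is $Y=(g_\xi,\sigma)$, where $\sigma$ is an independent uniform sign.

For each integer $k\ge0$, choose $h_k\in\F$ with $\E h_k^2(X)\le2^k/n$ and $h_k(x_0)\ge\phi(2^k)/2$. If $u_w=0$, put $f_w=0$. Otherwise $u_w\ge\log2$, so there is $k\ge0$ with $u_w\le2^k\le2u_w$. Let $f_w=\lambda_wh_k$, where $0<\lambda_w\le1/10$ is such that $f_w(x_0)=\phi(u_w)/20$. Under $P_0$, the signs $\xi_w$ are independent and uniform given $X$. For a leaf $v$, the model $P_v$ is the same, except that $\E(\xi_w\mid X=x)=-f_w(x)$ for the nodes $w$ on the branch ending at $v$.

In each model, $M(y,\cdot)-M(y',\cdot)$ is a linear combination of $1$ and the $f_w$ when $y,y'\in\M$. By \eqref{eq:lip}, the absolute values of its coefficients sum to at most $d(y,y')$. This gives Condition~\ref{con:S}. Because of $\sigma$, we have $M\ge2$ outside $\M$, whereas $M\le3/2$ on $\M$. It is therefore enough to check Condition~\ref{con:G} on $\M$. Under $P_0$, it holds with $m_\oplus=z$ by \eqref{eq:base}. Under $P_v$, with $\Delta$ defined from the branch ending at $v$,
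\[
 20\{M(y)-M(y_v)\}=b_z(y)-\theta\delta+\Delta(y)/20.
\]
On $B(m,9\delta)$ we have $b_z=\theta\delta$, and the right side is at least $20\kappa d^2(y,y_v)$ by \eqref{eq:Delta}. Elsewhere, it is at least $b_z(y)+\theta\delta\ge b_{y_v}(y)$, and \eqref{eq:base} applies. Hence Condition~\ref{con:G} holds with $m_\oplus=y_v$.

\emph{Step 4: the branch cannot be detected.} Let $\Omega$ be the event that $\sum_ih_k^2(X_i)\le5\cdot2^k$ for all $k$. Since $e^x\le1+2x$ on $[0,1]$, Markov's inequality shows that $\Omega^c$ has probability at most $\sum_k\exp(-3\cdot2^k)<0.06$. On $\Omega$, we have $\sum_if_w^2(X_i)\le u_w/10$ for all $w$.

Draw a leaf by descending from the root through uniformly chosen children, and let $\nu(w)$ be the probability of visiting $w$. Condition on predictors in $\Omega$, and let $L_v$ be the likelihood ratio of all the signs in the sample under $P_v$ relative to $P_0$. If $v\wedge v'$ is the last common ancestor of two leaves, then
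\[
 \E_0L_vL_{v'}=\prod_{i=1}^n\ \prod_{w\preceq v\wedge v'}(1+f_w^2(X_i))\le\exp\Big(\frac1{10}\sum_{w\preceq v\wedge v'}u_w\Big)=\Big(\frac e{\nu(v\wedge v')}\Big)^{1/10},
\]
where $w$ runs from the root to $v\wedge v'$. For fixed $v$ and random $v'$, the event $\nu(v\wedge v')\le x$ requires a visit to the first node on the branch of $v$ with $\nu\le x$. It therefore has probability at most $x$. Consequently, the mixture $L=\sum_v\nu(v)L_v$ satisfies
\[
 \E_0L^2\le e^{1/10}\int_0^1x^{-1/10}\dd x<5/4.
\]
The total variation distance between $P_0^{\otimes n}$ and $\sum_v\nu(v)P_v^{\otimes n}$ is thus less than $1/4+0.06<1/3$. Since $d(z,y_v)>9\delta$ for all $v$, the event $d(\hat m,z)\le4\delta$ implies $d(\hat m,y_v)>4\delta$. The error probability under $P_0$ and the average error probability under the $P_v$ therefore sum to at least $2/3$.
\end{proof}

Whenever $\delta_n(m,C_2\kappa)\le\diam(\M)/20$, Theorem~\ref{thm:lower} shows that an error of this order is unavoidable at targets that are this close to $m$. By Theorem~\ref{thm:upper} and Lemma~\ref{lem:basic}(d), an error of order $\delta_n(m,c\kappa)$ is attained at all those targets, with $c$ universal. The two bounds differ only in universal constants, inside and outside the fixed point.

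We can now identify the exact form of Condition~\ref{con:A}. Assume \eqref{eq:q}.

\begin{customcon}{B}\label{con:B}
For every $\eta>0$,
\[
 J(\delta,\eta):=\inf_\mu\sup_{y\in B(m,\delta)}\int_{\min\{\eta\delta,1\}}^1\Big(1+\log\frac1{\mu(B(y,\delta\epsilon))}\Big)^{1/q}\dd\epsilon=O(1)\quad\text{as}\quad\delta\to0.
\]
\end{customcon}

The measure used in Lemma~\ref{lem:basic}(c) shows that Condition~\ref{con:A} implies Condition~\ref{con:B}. We say that the Euclidean rate is \emph{attainable at $m$ in $\Y$} if, for all $\kappa>0$ and $\eta\in(0,1)$, there are estimators $\hat m_n$ and a constant $K$ such that
\[
 P\big(d(\hat m_n,m_\oplus)>Kn^{-1/q}+\eta d(m_\oplus,m)\big)\le\eta\quad\text{for all $n$ and all }P\in\PP_\kappa(\M,\Y).
\]
This definition asks little at targets far from $m$, but it excludes the constant estimator $m$.

\begin{proposition}\label{prop:B}
Under \eqref{eq:q}, the Euclidean rate is attainable at $m$ in every $\Y\supset\M$ if and only if Condition~\ref{con:B} holds. If the condition fails, the rate is not attainable at $m$ in $\M^+$.
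\end{proposition}

\begin{proof}
We first show that Condition~\ref{con:B} is equivalent to
\begin{equation}\label{eq:euclid}
 \delta_n(m,a)=O(n^{-1/q})\quad\text{for every }a>0.
\end{equation}
We have $H_n(m,\delta)\le a\delta/2+Cn^{-1/q}J(\delta,a/2)$. By compactness, $J(\delta,a/2)$ is bounded when $\delta$ is bounded away from zero. Hence $\delta_n(m,a)\to0$ in all cases, and Condition~\ref{con:B} implies \eqref{eq:euclid}.

Conversely, let $\rho(v)\ge c\min\{1,v^{1/q}\}$, and suppose that $\delta_n(m,c\eta)\le Kn^{-1/q}$ for all $n$. For small $\delta$, take $n=\lfloor(K/\delta)^q\rfloor+1$. Then $H_n(m,\delta)<c\eta\delta$, so some $\mu$ satisfies
\[
 \int_0^1\min\Big\{1,n^{-1/q}\Big(1+\log\frac1{\mu(B(y,\delta\epsilon))}\Big)^{1/q}\Big\}\dd\epsilon<\eta\delta,\quad y\in B(m,\delta).
\]
The integrand is nonincreasing, so it is less than $1$ for $\epsilon\ge\eta\delta$. Thus $J(\delta,\eta)\le n^{1/q}\eta\delta\le2K\eta$.

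If \eqref{eq:euclid} holds, Theorem~\ref{thm:upper} and Lemma~\ref{lem:basic}(d) give attainability. If it fails for some $a$, there are radii $\delta\to0$, along a subsequence of $n$, with $H_n(m,\delta)\ge a\delta$ and $n^{1/q}\delta\to\infty$. Theorem~\ref{thm:lower} then rules out attainability for $\kappa=\min\{1/40,a/C_2\}$ and $\eta=1/10$.
\end{proof}

We next consider polynomial entropy. A \emph{weighted Fr\'echet mean} is a minimizer of $\sum_i\omega_id^2(Y_i,\cdot)$, where the real weights $\omega_i$ depend only on the predictors and sum to one. Local polynomial Fr\'echet regression of any order and with any fixed bandwidth is of this form.

\begin{proposition}\label{prop:poly}
Assume \eqref{eq:q} and $0<\kappa\le1/40$. Suppose that, for some $\gamma>0$ and $m\in\M$,
\[
 \log N(\epsilon,\M,d)\le C\epsilon^{-\gamma}\quad(\epsilon>0),\qquad\log N(\epsilon,B(m,\delta),d)\ge c\epsilon^{-\gamma}\quad(\delta\le1,\ \epsilon\le c\delta).
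\]
Then
\[
 R_n(\PP_\kappa(\M,\M^+))\asymp\begin{cases}n^{-1/(q+\gamma)},&\text{if }\gamma<q,\\ n^{-1/(2\gamma)},&\text{if }\gamma>q,\end{cases}
\]
and the error is $O(n^{-1/(2q)}\sqrt{\log n})$ if $\gamma=q$. In the H\"older case, there is $c_1>0$ such that, for all large $n$, some $P\in\PP_\kappa(\M,\M^+)$ satisfies
\[
 P\big(d(\hat m,m_\oplus)\ge c_1n^{-1/(2\gamma+p/s)}\big)\ge1/2\quad\text{for every weighted Fr\'echet mean }\hat m.
\]
\end{proposition}

\begin{proof}
For $m'\in\M$ and $\delta\le2$, Lemma~\ref{lem:basic}(c) gives
\[
 \delta H_n(m',\delta)\le C\int_0^\delta\min\{1,(n\epsilon^\gamma)^{-1/q}\}\dd\epsilon,
\]
and $H_n(m',\delta)\le H_n(m',2)$ for $\delta>2$. The integral is $O(n^{-1/q}\delta^{1-\gamma/q})$, $O(n^{-1/q}\log n)$ or $O(n^{-1/\gamma})$ according as $\gamma<q$, $\gamma=q$ or $\gamma>q$. Theorem~\ref{thm:upper} with $t=2$ gives the upper bounds. Lemma~\ref{lem:basic}(b), with separation of order $\delta$ or $n^{-1/\gamma}$, shows that the first and third bounds are sharp at $m$ for $Cn^{-1/\gamma}\le\delta\le1$. Theorem~\ref{thm:lower}, with $\delta$ a small multiple of the asserted rate, gives the lower bounds.

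For the last assertion, let $\delta=c_1n^{-1/(2\gamma+p/s)}$. Take $\theta$ and $z$ as in the proof of Theorem~\ref{thm:lower}, and put $\epsilon=2\theta\delta$. For large $n$, the ball $B(m,\delta)$ contains $2\epsilon$-separated points $y_1,\ldots,y_N$ with $\log N\ge c\delta^{-2\gamma}$. Choose $f\in\F$ with $|f|\le\theta$, $f(x_0)=\theta$ and $f(x)=-\theta$ for $\|x-x_0\|\ge h:=C\theta^{1/s}$. With independent uniform signs $\sigma,\xi_1,\ldots,\xi_N$, let $Y=(g,\sigma)$, where
\[
 20\{g^2(y)-5/4\}=(d(y,m)-11\delta)_++f(X)\min\{\delta,d(y,z)\}+\sum_j\xi_j(\epsilon-d(y,y_j))_+.
\]
As before, $g\in\mathcal K$ and Condition~\ref{con:S} holds, and \eqref{eq:base} gives Condition~\ref{con:G} with $m_\oplus=z$.

Let $I=\{i:\|X_i-x_0\|<h\}$, $W=\sum_{i\in I}|\omega_i|$ and $Q=\sum_i\omega_if(X_i)$, so that $Q\le\theta(2W-1)$. Up to an increasing affine map, the weighted criterion equals $Qd(y,z)$ on $B(z,\delta)$, and it equals $Q\delta+\epsilon\sum_i\omega_i\xi_{ij}$ at $y_j$. Suppose that $\sum_i\omega_i\xi_{ij}\le-W$ for some $j$. The value at $y_j$ is then at most $\min\{Q\delta,-\theta\delta\}$, so no minimizer lies in $B(z,\delta)$.

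Given the predictors, these $N$ events are independent, and each has probability at least $2^{-|I|-1}$. Since $\E|I|\le Cn\delta^{p/s}$, a small $c_1$ ensures that $|I|+1\le\log N$ with probability at least $3/4$. In that case $N2^{-|I|-1}\ge N^{1-\log2}$, so one of the events occurs with probability tending to one.
\end{proof}

For $q=2$, these exponents match the upper bounds of \citet{Ahidar2020}. For $s=2$ and $\gamma=2-2\alpha<2$, the integral in Condition~\ref{con:A} has order $\delta^{\alpha-1}$, and the rate is $n^{-2/(8-4\alpha+p)}$. This is the exponent that \citet{ImJeonPark2025} obtained for spherical predictors. For $\gamma>2$, we have $2\gamma+p/s>\max\{q+\gamma,2\gamma\}$, so all weighted Fr\'echet means lose a power of $n$.

\section{Second lower bound}\label{sec:second}

We now take $\Y=\M$ and add no points. For a metric $\tilde d\le2$ on $\M$, write $\PP_\kappa(\tilde d)$ for the resulting class of models, with errors measured in $\tilde d$. Both theorems of this section use the following family.

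For $k\ge32$, fix $\T_k\subset\{-1,1\}^k$ such that $|\T_k|\ge e^{k/8}$ and $\langle\tau,\tau'\rangle\le k/2$ for distinct $\tau,\tau'\in\T_k$. A greedy choice gives such a set, by Hoeffding's inequality. Suppose we are given $2\delta_k$-separated points $y_\tau$, $\tau\in\T_k$, and response points $Z_{k,i,\xi,\sigma}\in\M$, where $1\le i\le k$ and $\xi,\sigma\in\{-1,1\}$. Put
\[
 \Psi_{k,i,\xi}(y):=\xi\sum_{\tau\in\T_k}\tau_i(\delta_k-d(y,y_\tau))_+.
\]
The summands are nonzero on disjoint sets, so this function is $2$-Lipschitz and bounded by $\delta_k$. Since $\phi(k/32)>\phi(k)/8$, there is $f\in\F$ with $\E f^2(X)\le k/(32n)$ and $f(x_0)=\phi(k)/8$. Under $P_\tau$ and given $X=x$, draw the label $(i,\xi,\sigma)$ with probability $(1-\xi\tau_if(x))/(4k)$, and set $Y=Z_{k,i,\xi,\sigma}$.

\begin{lemma}\label{lem:fano}
Each $P_\tau$ satisfies Condition~\ref{con:S} for every metric $\tilde d\le2$. Every estimator of $\tau$ errs with probability at least $1/2$ under some $P_\tau$. The function $G_\tau(y):=\E_\tau(\Psi_{k,i,\xi}(y)\mid X=x_0)$ satisfies
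\[
 G_\tau(y)-G_\tau(y_\tau)\ge\frac{\phi(k)}{16}\min\{\delta_k,d(y,y_\tau)\}.
\]
\end{lemma}

\begin{proof}
Let $\E_0$ refer to uniform labels. Any function $V$ of the label with $|V|\le1$ has a regression function $a+bf$, where $|a\pm b|=|\E_0V(1\mp\xi\tau_i)|\le1$. Thus $|a|+|b|\le1$ and $a+bf\in\F$. The Kullback--Leibler divergence of the sample from a sample with uniform labels is at most $n\E f^2(X)\le k/32$. By Fano's inequality, the error probability is at least $1-(k/32+\log2)/(k/8)\ge1/2$. Finally,
\[
 G_\tau(y)=-\frac{\phi(k)}8\sum_{\tau'\in\T_k}\frac{\langle\tau,\tau'\rangle}k(\delta_k-d(y,y_{\tau'}))_+.
\]
The sum equals $\delta_k-d(y,y_\tau)$ on $B(y_\tau,\delta_k)$, and is at most $\delta_k/2$ elsewhere.
\end{proof}

The next theorem shows that the uniform version of Condition~\ref{con:A} is the weakest bi-Lipschitz invariant assumption that yields the Euclidean rate.

\begin{theorem}\label{thm:equiv}
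Let $(\M,d)$ be a compact metric space without isolated points, and assume \eqref{eq:q}. The following are equivalent.
\begin{enumerate}
\item[(i)] Condition~\ref{con:A} holds uniformly in $m\in\M$.
\item[(ii)] $R_n(\PP_\kappa(\tilde d))=O(n^{-1/q})$ for every $\kappa>0$ and every metric $\tilde d\le2$ on $\M$ that is bi-Lipschitz equivalent to $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
We may assume $d\le1$. Statement (i) is equivalent to the doubling property, namely a bound on the size of $2\delta$-separated subsets of balls of radius $4\delta$. Indeed, (i) bounds this size for small $\delta$, and compactness does so for the other $\delta$. Conversely, iterating the doubling property gives $N(\delta\epsilon,B(m,\delta),d)\le(4/\epsilon)^C$ for $\epsilon\le1$. Such a bound passes to any bi-Lipschitz equivalent metric. Under (i), Lemma~\ref{lem:basic}(c) therefore gives $H_n\le C\phi(1)$ for $\tilde d$, and (ii) follows from Theorem~\ref{thm:upper}.

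Suppose that (i) fails. By compactness, there is a point $m$ with the following property: each of its neighborhoods contains arbitrarily large finite sets whose pairwise distances lie in an interval of the form $[2\delta,8\delta]$. Choose two other points $z_1\ne z_{-1}$, and let $4r$ be the smallest distance among $m,z_1,z_{-1}$. For $k\ge32$, choose distinct points $Z_{k,i,\xi,\sigma}\in B(z_\sigma,r)\setminus\{z_\sigma\}$ that tend to $z_\sigma$ as $k\to\infty$. Let $\epsilon_k>0$ be the infimum of the distances from a response point with first index $k$ to the other response points. Then $\epsilon_k\to0$. Choose points $y_\tau\in B(m,\min\{r,\epsilon_k\})$, $\tau\in\T_k$, with pairwise distances in some interval $[2\delta_k,8\delta_k]$. Note that $\delta_k\le\epsilon_k$.

Let $T_k=\{y_\tau:\tau\in\T_k\}$ and $\Lambda=2/r$. For $Z=Z_{k,i,\xi,\sigma}$, define
\begin{align*}
 g_Z(y)&:=\big\{5/4+(d(y,T_k)+\Psi_{k,i,\xi}(y))/8\big\}^{1/2}\in[1,\sqrt{3/2}],\\
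 F_Z(y)&:=\min\{2,\ \Lambda d(y,Z),\ g_Z(y)+\Lambda(d(y,m)-r)_+\}.
\end{align*}
Then
\[
 \tilde d(y,y'):=\max\Big\{d(y,y'),\ \sup_Z|F_Z(y)-F_Z(y')|\Big\}
\]
is a metric with $d\le\tilde d\le(\Lambda+1)d$ and $\tilde d\le2$. Since $F_Z(Z)=0$, we have $\tilde d(Z,y)\ge F_Z(y)$. In particular, $\tilde d(Z,y)\ge g_Z(y)$ for $y\in B(m,2r)$, where balls still refer to $d$.

Equality holds for $y\in B(m,r)$. To see this, note that $d(\cdot,T_k)+\Psi_{k,i,\xi}$ is uniformly within $2\epsilon_k$ of $d(\cdot,m)$. Hence any two response points satisfy
\[
 \|g_Z-g_{Z'}\|_\infty\le d(Z,Z')\le\min\{2,\Lambda d(Z,Z')\}=F_{Z'}(Z).
\]
Since $F_{Z'}(y)=g_{Z'}(y)\ge1$ and $F_{Z'}(Z)\le2$, it follows that $|F_{Z'}(Z)-F_{Z'}(y)|\le g_Z(y)$, as required.

For large $k$, let $n_k$ be the largest $n$ with $\rho(k/n)\ge8\delta_k$. Consider $P_\tau$ with $n=n_k$ and the metric $\tilde d$. For $y\in B(m,2r)$, Lemma~\ref{lem:fano} gives
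\[
 8\{M(y)-M(y_\tau)\}\ge d(y,T_k)+\tfrac12\delta_k\min\{\delta_k,d(y,y_\tau)\}\ge d^2(y,y_\tau)/512.
\]
The last inequality uses the second term if $d(y,y_\tau)\le16\delta_k$, and the first term otherwise. If $y\notin B(m,2r)$, then for at least one value of $\sigma$ we have $F_Z(y)=2$ for all $Z$ with that index. Thus $M(y)\ge2$, whereas $M(y_\tau)\le3/2$. Hence $P_\tau\in\PP_\kappa(\tilde d)$ with $m_\oplus=y_\tau$, for some $\kappa>0$ that does not depend on $k$.

Lemma~\ref{lem:fano} now gives $R_{n_k}(\PP_\kappa(\tilde d))\ge\delta_k$. By \eqref{eq:q} and the maximality of $n_k$, we have $\delta_k\ge c(k/n_k)^{1/q}$ for large $k$. Therefore (ii) fails.
\end{proof}

Finally, we return to the two spaces studied by \citet{ImJeonPark2027}. Let $\W$ be the set of distributions on $[0,1]$, with the quadratic Wasserstein metric $d_\W$. For $0<L<1<U$, let $\W_{L,U}$ consist of those whose distribution function $F$ satisfies $L|u-v|\le|F(u)-F(v)|\le U|u-v|$ on $[0,1]$. Both spaces are compact. Here the distortion can be arbitrarily small, and we obtain the exact rate for all $n$.

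\begin{theorem}\label{thm:wass}
Let $\M$ be $\W$ or $\W_{L,U}$, and let $\epsilon_n\in(0,1]$ solve $\rho(1/(n\epsilon_n))=\epsilon_n$. There is $r>0$ such that, for every $\eta\in(0,1/2]$, some metric $\tilde d$ on $\M$ satisfies
\[
 |\tilde d-d_\W|\le2\eta\,d_\W,\qquad\tilde d=d_\W\ \text{ whenever }d_\W\le r,
\]
and, for every $0<\kappa\le1/40$,
\[
 R_n(\PP_\kappa(\tilde d))\asymp\epsilon_n,\qquad\text{whereas}\qquad R_n(\PP_\kappa(d_\W))\le10\rho(1/n)/\kappa.
\]
Under \eqref{eq:q}, $\epsilon_n\asymp n^{-1/(q+1)}$ and $\rho(1/n)\asymp n^{-1/q}$.
\end{theorem}

\begin{proof}
Identify distributions with their quantile functions, so that $d=d_\W$ is the distance of $L^2(0,1)$. Let $m(t)=t$. Choose $c_0\in(0,1/2)$ such that $m+h\in\M$ for every $2c_0$-Lipschitz function $h$ with $h(0)=h(1)=0$.

\emph{Step 1: the points.} Let $e_{k,i}$ be the tent function supported on $[(i-1)/k,i/k]$ with slopes $\pm c_0$. Put $\delta_k=c_0/(2\sqrt{12}\,k)$ and $r=\delta_1/2$, so that $\|e_{1,1}\|=4r$. For $k\in\{4^3,4^4,\ldots\}$ and $\tau\in\T_k$, let $h_\tau=\sum_i\tau_ie_{k,i}$. These functions have norm $2\delta_k$ and are $2\delta_k$-separated. Since $|\T_k|\ge2k$, we can choose distinct elements $\tau(i,\xi)\in\T_k$ and set
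\[
 y_\tau:=m+h_\tau,\qquad Z_{k,i,\xi,\sigma}:=m+\sigma(e_{1,1}+h_{\tau(i,\xi)}).
\]
The ball $B(Z_{k,i,\xi,\sigma},\delta_k)$ lies in the annulus with center $m+\sigma e_{1,1}$ and radii $\delta_k$ and $3\delta_k$. Hence all these balls are disjoint, also for different $k$.

\emph{Step 2: the metric.} Put $K(y,z):=K_0(y,z)+K_0(z,y)$, where
\[
 K_0(y,z):=\sum_{k,i,\xi,\sigma}\ \sum_{\tau\in\T_k}\xi\tau_i\big(\delta_k-\max\{d(y,y_\tau),d(z,Z_{k,i,\xi,\sigma})\}\big)_+.
\]
At most one term of $K$ is nonzero at any pair. Thus $|K|\le1$, and $K$ is $2$-Lipschitz in each variable. Moreover, $K(y,z)=0$ when $d(y,z)\le2r$, and $K(\cdot,Z_{k,i,\xi,\sigma})=\Psi_{k,i,\xi}$. For $0<\lambda\le r^2/2$, define
\[
 \chi(s):=\{(1-\eta)s^2+\eta\min(s,r)^2\}^{1/2},\qquad\tilde d:=\{\chi^2(d)+\lambda K\}^{1/2}.
\]
The difference $D:=\tilde d-\chi(d)$ equals $\Gamma(\max\{d,r\},\lambda K)$, where $\Gamma(s,u)=\sqrt{\chi^2(s)+u}-\chi(s)$. For $s\ge r$ and $|u|\le r^2/2$, we have $|\partial_u\Gamma|\le C$ and $|\partial_s\Gamma|\le C|u|$, with $C$ depending only on $r$. We can therefore fix $\lambda$ so that $D$ is $\zeta$-Lipschitz in each variable, where $\zeta:=\eta r^2/4$. Then $|D|\le\zeta d$, and the stated comparisons of $\tilde d$ with $d$ follow.

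To prove $\tilde d(y,z)\le\tilde d(y,w)+\tilde d(w,z)$, assume by symmetry that $0<a:=d(y,w)\le b:=d(w,z)$. If $b\le r$, then $\tilde d(y,z)=\chi(d(y,z))\le a+b$, as required. If $b>r$, then $\chi'\le\sqrt{1-\eta}$ on $(r,\infty)$ gives
\[
 \chi(a)+\chi(b)-\chi(d(y,z))\ge\chi(a)-\sqrt{1-\eta}\,a\ge\frac{\eta\min(a,r)^2}{2a}\ge2\zeta a.
\]
Since $D(y,z)-D(w,z)-D(y,w)\le2\zeta a$, the triangle inequality holds.

\emph{Step 3: the lower bound.} Let $k$ be the smallest power of $4$ with $k\ge2048/(\lambda\epsilon_n)$. Then $\delta_k\asymp\epsilon_n$ and $\lambda\phi(k)\ge\lambda\epsilon_n\ge2048\,\delta_k$. Consider $P_\tau$ with the metric $\tilde d$, and write $s=d(y,y_\tau)$. Given $X=x_0$, the response is symmetric about $m$. Hence the increment of $\E(d^2(Y,\cdot)\mid X=x_0)$ from $y_\tau$ to $y$ is
\[
 \|y-m\|^2-\|h_\tau\|^2\ge s^2-4\delta_ks.
\]
Since $d(Y,y_\tau)\ge3r$, the increment of $\min(d(Y,\cdot),r)^2$ is zero for $s\le2r$, and is at least $-r^2\ge-s^2/4$ otherwise. By Lemma~\ref{lem:fano},
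\[
 M(y)-M(y_\tau)\ge s^2/4-4\delta_ks+128\,\delta_k\min\{\delta_k,s\}\ge s^2/8\ge\tilde d^2(y,y_\tau)/32,
\]
where the second inequality follows by separating the cases $s\le32\delta_k$ and $s>32\delta_k$. Thus $P_\tau\in\PP_\kappa(\tilde d)$. The targets are $2\delta_k$-separated also for $\tilde d$, because their distances are at most $r$. Lemma~\ref{lem:fano} gives $R_n(\PP_\kappa(\tilde d))\ge\delta_k$.

\emph{Step 4: the upper bounds.} The monotone functions from $(0,1)$ to $[0,1]$ have $L^2$-entropy at most $C/\epsilon$ at scale $\epsilon$ \citep[Theorem~2.7.5]{vdVW1996}. For the metric $\tilde d$, all $m'\in\M$ and $\delta\ge\epsilon_n$, Lemma~\ref{lem:basic}(c) therefore gives
\[
 H_n(m',\delta)\le C\phi(1/\epsilon_n)\int_0^1\epsilon^{-1/2}\dd\epsilon=2C\epsilon_n.
\]
Theorem~\ref{thm:upper} yields $R_n(\PP_\kappa(\tilde d))=O(\epsilon_n)$.

For $d_\W$, we use a projection, as \citet{PetersenMuller2026} do for global regression. Take $\omega$ from \eqref{eq:weight} with $v=1/n$. Put $\hat Y=m+n^{-1}\sum_i\omega(X_i)(Y_i-m)$ and $\bar Y=\E(Y\mid X=x_0)$, and let $\hat m$ be a point of $\M$ nearest to $\hat Y$. If $u=(y-z)/\|y-z\|$ with $y,z\in\M$, then
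\[
 \langle Y-m,u\rangle=\langle(y+z)/2-m,u\rangle-2V_{y,z}
\]
has its regression function in $3\F$. Hence $|\langle\E\hat Y-\bar Y,u\rangle|\le3\rho(1/n)$. Also $\|\hat Y-\E\hat Y\|\le2\rho(1/n)$ with probability at least $3/4$. On this event,
\[
 \kappa\|\hat m-m_\oplus\|^2\le M(\hat m)-M(m_\oplus)\le2\langle\hat Y-\bar Y,\hat m-m_\oplus\rangle\le10\rho(1/n)\|\hat m-m_\oplus\|.\qedhere
\]
\end{proof}

For Fr\'echet means and linear models, the rate $n^{-1/2}$ thus becomes $n^{-1/3}$. For a scalar predictor and smoothness two, $n^{-2/5}$ becomes $n^{-2/7}$. The least favorable models have conditional densities $1\pm f(x)$ with respect to a fixed law, so these densities are as smooth in $x$ as the functions in $\F$.

\section{Discussion}\label{sec:discussion}

Our results separate two sources of Euclidean rates. One is the small size of balls near the target, for which Condition~\ref{con:B} is the exact requirement. The other is a relation between long and short distances, such as a Hilbert embedding or a quadruple inequality. The Wasserstein space has only the second, and Theorem~\ref{thm:wass} shows that an arbitrarily small change of the metric can destroy it. The failure found by \citet{ImJeonPark2027} therefore cannot be repaired by any refinement of the entropy calculation.

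The lower bounds concern the least favorable metric with a given local geometry, or in a given bi-Lipschitz class. They do not determine the minimax rate of each particular metric, which can be faster. The estimator of Theorem~\ref{thm:upper} uses $\kappa$ and $\F$, and it searches over nets of the response space. Proposition~\ref{prop:poly} shows that no choice of weights can replace it in large spaces, so a computable and adaptive version would be of interest.

\end{document}
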